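\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{hyp}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\G}{\mathbb G}
\newcommand{\R}{\mathbb R}
\newcommand{\cp}{\mathcal P}
\newcommand{\cc}{\mathcal C}
\newcommand{\ci}{\mathcal I}
\newcommand{\cf}{\mathcal F}
\newcommand{\ind}{\mathbf 1}
\newcommand{\op}{\mathrm{op}}
\newcommand{\nk}[1]{\|#1\|_{(K)}}

\begin{document}

\title[Bifurcating Markov chains without genealogy]{Minimax estimation of the
mean transition density of a bifurcating Markov chain on the torus, without
genealogy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a bifurcating Markov chain on the $d$-dimensional torus with a
continuous transition density bounded above and below. Each generation is
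observed as an unordered set. The target is the mother-to-daughter density $Q$,
assumed $s$-H\"older with ergodic rate at most $\alpha$. For classes with wide
enough bounds, the minimax $L^2$ rate from $n$ generations is $n^{-s/(2s+2d)}$
if $2\alpha^2\le1$, and no estimator is consistent on the whole class if
$2\alpha^2>1$. The same rate is attained at each fixed kernel whose eigenvalues
of modulus above $1/\sqrt2$ have one-dimensional eigenspaces. If sisters are
known to be conditionally independent and identically distributed, this rate is
minimax for every $\alpha$.
\end{abstract}

\maketitle

\section{Introduction}

Bitseki Penda \cite{BP} estimates the transition density of a bifurcating
Markov chain from mother-daughters triangles. In that work the ergodic rate
$\alpha$ restricts the bandwidth once $2\alpha^2>1$. We ask what can be
estimated when every cell is measured but no cell can be linked to its mother or
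to its sister. For positive H\"older kernels on the torus, we find the minimax
rate, and we show that $2\alpha^2=1$ is the exact boundary for the existence of
an estimator which is consistent on the whole class. The boundary disappears
when sisters are conditionally independent and identically distributed. We first
set up the model.

\subsection{Bifurcating Markov chains and their censuses}

Let $S=(\R/\mathbb Z)^d$, with Lebesgue measure, and let $\G_k=\{0,1\}^k$. We
write $\|\cdot\|$ for the $L^2$ norm on any power of $S$. A function on $S^2$ is
identified with an integral operator, so that $\|\cdot\|$ is also the
Hilbert--Schmidt norm. The operator norm is $\|\cdot\|_\op$.

Let $(X_u)$ be a bifurcating Markov chain in the sense of Guyon \cite{Guyon},
with transition density $\cp(x,y,y')$. Thus, given the generations up to $k$,
the pairs $(X_{u0},X_{u1})$, $u\in\G_k$, are independent with densities
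$\cp(X_u,\cdot,\cdot)$. The law of $X_\emptyset$ is arbitrary and fixed. The
\emph{census} of generation $k$ is the point measure
\[
Z_k=\sum_{u\in\G_k}\delta_{X_u}.
\]
We put $\cf_k=\sigma(Z_0,\dots,Z_k)$ and denote the law of $(Z_k)_{k\ge0}$ by
$\PP_\cp$, or $\PP$. Symmetrizing $\cp$ in $(y,y')$ does not change this law, so
we take $\cp$ symmetric. The mean transition density is
$Q(x,y)=\int\cp(x,y,y')\,dy'$.

\subsection{Assumptions on the law of the chain}

\begin{hyp}\label{hyp:P}
The density $\cp$ is continuous and symmetric in $(y,y')$, and
$\kappa\le\cp\le1/\kappa$ for some $\kappa\in(0,1)$.
\end{hyp}

This assumption is in force throughout. By Doeblin's argument, $Q$ has an
invariant density $\mu$, with $\kappa\le\mu\le1/\kappa$ and
\begin{equation}\label{eq:doeblin}
\|Q^kg-\mu(g)\|_\infty\le2(1-\kappa)^k\|g\|_\infty,\qquad
\|Qg\|_\infty\le\kappa^{-1}\|g\|.
\end{equation}
The operator $Q$ is compact and $1$ is a simple eigenvalue. The \emph{ergodic
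rate} $\alpha(Q)$ is the largest modulus in the rest of the spectrum. The
stationary density of two sisters is $\pi(y,y')=\int\mu(x)\cp(x,y,y')\,dx$.

Set $Y_k=2^{-k/2}Z_k$ and $A=\sqrt2\,Q$. Then
\begin{equation}\label{eq:AR}
Y_k(g)=Y_{k-1}(Ag)+\xi_k(g),
\end{equation}
where
$\xi_k(g)=2^{-k/2}\sum_{u\in\G_{k-1}}\big(g(X_{u0})+g(X_{u1})-2Qg(X_u)\big)$.
Let $\Sigma_x(g,g')$ be half the covariance of $g(y)+g(y')$ and $g'(y)+g'(y')$
under $\cp(x,\cdot,\cdot)$. The limiting covariance of $\xi_k$ is
\begin{equation}\label{eq:Sigma}
\Sigma(g,g')=\int\Sigma_x(g,g')\mu(x)\,dx
=\mu(gg')+\pi(g\otimes g')-2\mu(Qg\,Qg').
\end{equation}
We also regard $\Sigma$ as a self-adjoint operator on $L^2(S)$.

Fix $s,L>0$ and $\kappa$. For $\alpha\in(0,1]$, let $\cc_\alpha$ be the class of
densities $\cp$ satisfying Assumption \ref{hyp:P} and
\[
\|Q\|_{C^s(S^2)}\le L,\qquad \alpha(Q)\le\alpha .
\]
Here $C^s$ is the H\"older space; for integer $s$, the derivatives of order
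$s-1$ are Lipschitz. The class $\cc_1$ has no constraint on the ergodic rate.
Let $\ci\subset\cc_1$ be the subclass where $\cp(x,y,y')=Q(x,y)Q(x,y')$. We
identify an element of $\ci$ with $Q$.

\begin{rem}
When the genealogy is known, $Q$ can be estimated at a rate polynomial in the
number of cells; see Bitseki Penda, Hoffmann and Olivier \cite{BHO} for nearly
minimax results under an ergodicity condition. The value $2\alpha^2=1$ separates
the regimes of the central limit theorem, by Kesten and Stigum \cite{KS} for
finitely many types and by Bitseki Penda and Delmas \cite{BD} for bifurcating
chains.

For a single-type Galton--Watson process, Lockhart \cite{Lockhart} showed that
generation sizes give consistent estimators of essentially only the offspring
mean and variance. See \cite{BHK} for controlled processes and \cite{AK} for the
growth rate of multitype processes. Two unlinked samples form the broken sample
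problem, whose detection threshold is determined in \cite{BH,JWX}. Beier et al.\
\cite{Beier} estimate a transfer operator from many independent batches of
unpaired points and prove a $\Gamma$-convergence result. Our batches are
dependent and double in size, and the recursion \eqref{eq:AR} is
infinite-dimensional and may have unit or explosive roots. We know of no earlier
minimax rate for this observation scheme.
\end{rem}

Section \ref{sec:est} defines two estimators. Section \ref{sec:rates} states the
rates and the phase transition, and Section \ref{sec:laws} compares the laws
$\PP_\cp$. Section \ref{sec:ex} treats an autoregressive example. The proofs
occupy Sections \ref{sec:upper}--\ref{sec:mirror}, and auxiliary lemmas are in
Section \ref{sec:app}. The letters $c,C$ denote positive constants which may
change from line to line.

\section{Estimators of the transition density $Q$}\label{sec:est}

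We observe $Z_0,\dots,Z_{n+1}$. Put
\[
r_n=n^{-s/(2s+2d)},\qquad m=\lceil n^{1/(2s+2d)}\rceil,\qquad K=(2m+1)^d .
\]
Then $m^{-s}$ and $K/\sqrt n$ are both of order $r_n$. Let $V_m$ be the space of
real trigonometric polynomials of degree at most $m$ in each coordinate. Let
$e_1,\dots,e_K$ be its usual orthonormal basis, bounded by $\sqrt2$, and let
$E_m$ be the orthogonal projection on $V_m$. By Jackson's theorem, for
$H\in C^s(S^2)$,
\begin{equation}\label{eq:jackson}
\|(I-E_m)H\|+\|H(I-E_m)\|\le C\|H\|_{C^s}\,m^{-s}.
\end{equation}

The first estimator applies least squares to \eqref{eq:AR}. Let $\widehat g_j$
be the minimizer of smallest norm, over $g\in V_m$, of
$\sum_{k=1}^n\big(Y_{k+1}(e_j)-\sqrt2\,Y_k(g)\big)^2$, and set
\[
\widehat Q_n(x,y)=\sum_{j=1}^K\widehat g_j(x)e_j(y).
\]

The second estimator is designed for $\ci$. For a candidate $Q\in\ci$, let
$(\lambda_i)$ be the eigenvalues of $A=\sqrt2Q$, with algebraic multiplicities.
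By Lemma \ref{lem:carleman}, the functions
\[
\chi(z)=\prod_i(1-z\lambda_i)e^{z\lambda_i}=\sum_{l\ge0}\chi_lz^l,\qquad
R(z)=\chi(z)(I-zA)^{-1}=\sum_{l\ge0}R_lz^l
\]
are entire. Filter the data by putting
$U_k=\sum_{l=0}^k\chi_l\,(Y_{k-l}(e_j))_{j\le K}\in\R^K$, with $U_k=0$ for
$k<0$. For $i,j\ge0$ define the $K\times K$ matrices
\[
\widehat\Gamma_Q(i,j)=\frac1n\sum_{k=1}^nU_{k-i}U_{k-j}^\top,\qquad
\Gamma_Q(i,j)=\sum_{i+l=j+l'}E_mR_l^*\Sigma R_{l'}E_m,
\]
where $\Sigma$ is computed from the candidate. Set
\[
D_n(Q)=\sum_{i,j\ge0}2^{-i-j}\,\|\widehat\Gamma_Q(i,j)-\Gamma_Q(i,j)\| .
\]
Let $\widehat\mu$ be the histogram of $2^{-n}Z_n$ on cubes of side
$1/\lceil n^{1/(s\wedge1)}\rceil$. We define $\check Q_n$ as a measurable
minimizer over $\ci$ of
\begin{equation}\label{eq:contrast}
D_n(Q)+\sqrt K\,\|\mu_Q-\widehat\mu\|_\infty ,
\end{equation}
where $\mu_Q$ is the invariant density of $Q$. A minimizer exists because $\ci$
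is compact and the contrast is continuous for the uniform norm.

\begin{rem}
Neither estimator uses the ergodic rate. Both use $s$, and $\check Q_n$ also
uses $L$ and $\kappa$. We make no claim about the cost of computing
$\check Q_n$.
\end{rem}

\section{Minimax rate and phase transition}\label{sec:rates}

Below, $\widetilde Q_n$ stands for an arbitrary estimator based on
$Z_0,\dots,Z_{n+1}$.

\begin{thm}\label{thm:main}
Let $s>0$. There is $L_0=L_0(s,d)$ such that the following holds for
$L\ge L_0$, $\kappa\le1/40$ and $\alpha\in(0,1]$.
\begin{itemize}
\item[(i)] If $2\alpha^2\le1$, then
\[
\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{\cp\in\cc_\alpha}
\PP_\cp\big(\|\widehat Q_n-Q\|>Mr_n\big)=0 .
\]
\item[(ii)] For every $\alpha$ there is $c>0$ such that
\[
\liminf_{n\to\infty}\inf_{\widetilde Q_n}\sup_{\cp\in\cc_\alpha\cap\ci}
\PP_\cp\big(\|\widetilde Q_n-Q\|\ge cr_n\big)\ge1/2 .
\]
\item[(iii)] If $2\alpha^2>1$, there is no sequence $(\widetilde Q_n)$ such that
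$\|\widetilde Q_n-Q\|\to0$ in $\PP_\cp$-probability for every
$\cp\in\cc_\alpha$.
\end{itemize}
\end{thm}
\begin{proof}
See Sections \ref{sec:upper}, \ref{sec:lower} and \ref{sec:ex} for (i), (ii) and
(iii) respectively.
\end{proof}

The rate $r_n$ is the usual one for a density in $2d$ variables from $n$
observations. In this sense, up to and including the critical case, a whole
unlinked generation is worth one linked mother-daughter pair. The next two
results locate the obstruction in (iii).

\begin{thm}\label{thm:regular}
Let $\cp\in\cc_1$. Assume that each complex eigenvalue $a$ of $Q$ with
$2|a|^2>1$ has a one-dimensional eigenspace. Then
$\|\widehat Q_n-Q\|=O_\PP(r_n)$.
\end{thm}
\begin{proof}
See Section \ref{sec:upper}.
\end{proof}

\begin{thm}\label{thm:indep}
There is $C=C(s,L,\kappa,d)$ such that, for all $n\ge1$,
\[
\sup_{\cp\in\ci}\E_\cp\|\check Q_n-Q\|\le Cr_n .
\]
\end{thm}
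\begin{proof}
See Section \ref{sec:indep}.
\end{proof}

Theorem \ref{thm:indep} puts no condition on the spectrum. For $L$ and $\kappa$
as in Theorem \ref{thm:main}, it shows that $r_n$ is the minimax rate on
$\cc_\alpha\cap\ci$ for every $\alpha$.

\section{Singularity and absolute continuity of the laws
$\PP_\cp$}\label{sec:laws}

We first explain why the target is $Q$ rather than $\cp$.

\begin{thm}\label{thm:dich}
Let $\cp$ and $\cp'$ satisfy Assumption \ref{hyp:P}. The laws $\PP_\cp$ and
$\PP_{\cp'}$ are equivalent if $(Q,\pi)=(Q',\pi')$, and mutually singular
otherwise.
\end{thm}
\begin{proof}
See Section \ref{sec:dich}.
\end{proof}

For instance, adding a small continuous term $\phi(x)\psi(y)\psi(y')$ to $\cp$,
with $\mu(\phi)=\int\psi=0$, gives an equivalent law. On the other hand, two
kernels with different $Q$ can always be told apart. Theorem \ref{thm:main}(iii)
therefore cannot come from a comparison of two kernels, and we use a circle of
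them.

Let $a$ be a real eigenvalue of $Q$ with $2a^2>1$ and an eigenspace of dimension
at least two. Choose real eigenfunctions $f_1,f_2$ which are orthonormal for
$\Sigma$. For $w$ on the unit circle of $\R^2$, let $f=f_w=w_1f_1+w_2f_2$ and
\begin{align*}
b(y)&=\int\mu(x)f(x)Q(x,y)\,dx,\\
h(y)&=\mu(y)f(y)+\int\pi(y,y')f(y')\,dy'-2ab(y).
\end{align*}
Then $\Sigma(g,f)=\int gh$ for all $g$, and $\mu(f)=\int b=\int h=0$. For
$0\le t\le t_*:=1-1/(2a^2)$, define
\begin{equation}\label{eq:Pt}
\begin{split}
\cp_{w,t}(x,y,y')&=\cp(x,y,y')-taf(x)\big(h(y)+h(y')\big)+d_t(y,y'),\\
d_t&=\big(2t^2a^2\mu(f^2)-t\big)\,h\otimes h-2ta\,(h\otimes b+b\otimes h).
\end{split}
\end{equation}
When it is positive, $\cp_{w,t}$ is a transition density. Its invariant density
is still $\mu$ and its sister density is $\pi+d_t$. By \eqref{eq:Sigma},
\begin{equation}\label{eq:Qt}
Q_{w,t}=Q-ta\,f\otimes h,\qquad \Sigma_{w,t}=\Sigma-t\,h\otimes h .
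\end{equation}
We write $\cp_w=\cp_{w,t_*}$ and $Q_w=Q_{w,t_*}$. We have $Q_wf=f/(2a)$, and
$Q_w=Q$ modulo $\R f$. So one copy of the eigenvalue $a$ is replaced by
$1/(2a)$, and the other eigenvalues are unchanged.

\begin{thm}\label{thm:mirror}
In this setting, assume that $\cp_{w,t}>0$ for all $w$ and all $t\in[0,t_*]$.
Then, with $dw$ the uniform probability on the circle,
\[
\int\PP_{\cp_w}\,dw\ \ll\ \PP_\cp .
\]
Consequently, an estimator of $Q$ which is consistent at $\cp$ is inconsistent
at $\cp_w$ for almost every $w$.
\end{thm}
\begin{proof}
See Section \ref{sec:mirror}.
\end{proof}

\begin{rem}
The functions $f,b,h$ are bounded in terms of $\kappa$. Hence the positivity
condition holds whenever $2a^2-1$ is below a constant depending only on
$\kappa$.
\end{rem}

\begin{rem}
The construction is suggested by vector autoregressions. There, least squares is
inconsistent when an explosive root has geometric multiplicity above one,
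because a random direction fails to explode and behaves like a stationary
process; see \cite{DST,Nielsen,PM,SR}. Theorem \ref{thm:mirror} has to cover all
estimators and the entire point process, whose innovations are not Gaussian. It
also realizes the reflected dynamics as another bifurcating chain, by changing
the dependence between sisters.
\end{rem}

\section{A bifurcating autoregressive example}\label{sec:ex}

Let $X_{u0}=X_u+\varepsilon_{u0}$ and $X_{u1}=X_u+\varepsilon_{u1}$ in $S$. The
noises are independent, with the wrapped Cauchy density
$q_a(x)=1+2\sum_{j\ge1}a^j\cos(2\pi jx_1)$, where $x_1$ is the first coordinate
and $2^{-1/2}<a\le3/4$. Then $Q(x,y)=q_a(y-x)$, $\mu=1$, $\alpha(Q)=a$ and
$\Sigma(g,g)=\|g\|^2-\|Qg\|^2$.

Each function $c_w(x)=\sqrt2\,(w_1\cos2\pi x_1+w_2\sin2\pi x_1)$ satisfies
$Qc_w=ac_w$. In the notation above, $f=c_w/\sqrt{1-a^2}$, $h=\sqrt{1-a^2}\,c_w$
and $b=af$. Therefore
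\[
Q_w=Q-\Big(a-\frac1{2a}\Big)c_w\otimes c_w,\qquad\alpha(Q_w)=a .
\]

\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
Let $L_0\ge2$ bound the $C^s$ norms of all these $Q$ and $Q_w$. The density
$q_a$ takes its values between $(1-a)/(1+a)$ and $(1+a)/(1-a)$. As
$a\downarrow2^{-1/2}$, the square of the latter tends to $17+12\sqrt2<40$, and
$\sup_{w,t}\|\cp_{w,t}-\cp\|_\infty\to0$. So we can choose
$a\in(2^{-1/2},\alpha]$ such that $1/40\le\cp_{w,t}\le40$ for all $w$ and $t$.
Then $\cp$ and all the $\cp_w$ belong to $\cc_\alpha$, and Theorem
\ref{thm:mirror} applies.
\end{proof}

\section{Proof of Theorems \ref{thm:main}(i) and
\ref{thm:regular}}\label{sec:upper}

We prove that $\|\widehat Q_n-Q\|=O_\PP(r_n)$ in two situations.
\begin{itemize}
\item[(U)] The kernel depends on $n$, it belongs to $\cc_{1/\sqrt2}$, and $Q$
converges uniformly as $n\to\infty$ along a subsequence, to which we restrict.
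\item[(R)] The kernel is fixed and satisfies the hypothesis of Theorem
\ref{thm:regular}.
\end{itemize}
Case (U) gives Theorem \ref{thm:main}(i). Indeed, by the Arzel\`a--Ascoli
theorem, a sequence of kernels violating (i) would have a subsequence as in (U).

Choose $r\in(0,1)$ such that the circle $|z|=r$ avoids the spectrum of the limit
of $A$. Let $\Pi_-,\Pi_0,\Pi_+$ be the Riesz projections of $A$ for the regions
$|z|<r$, $r<|z|\le1$ and $|z|>1$. Let $H_-,H_0,H_+$ be their real ranges. In
case (U), $\Pi_+g$ is the constant $\mu(g)$.

For large $n$ these projections are uniformly bounded, and
$p=\dim(H_0\oplus H_+)$ is constant. Cauchy's formula gives
$\|A^k\Pi_-\|_\op\le Cr^k$, and Schur triangularization gives
$\|A^k\Pi_0\|_\op\le C(1+k)^p$. By Lemma \ref{lem:mom}, for $k\ge1$,
\begin{equation}\label{eq:stable}
\E Y_k(\Pi_-g)^2\le C\|g\|^2,\qquad \E Y_k(\Pi_0g)^2\le Ck^{2p+1}\|g\|^2 .
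\end{equation}
On $H_0\oplus H_+$ we have $|\det A|\ge r^p$. So $A^{-1}$ is uniformly bounded
there, and \eqref{eq:doeblin} gives $\|g\|_\infty\le C\|g\|$ on this space.

Write $g^+=\Pi_+g$ and $g^\circ=g-g^+$. Then $\mu(g^\circ)=0$ and
$\|e_j^\circ\|_\infty\le C$. Put
\[
|g|_l^2=\sum_{k=1}^lY_k(g)^2,\qquad n'=n-\lceil\log^2n\rceil .
\]

\begin{lem}\label{lem:logdet}
Let $x_k$ be either $(Y_k(e_j^\circ))_{j\le K}$ or
$(Y_{k-1}(Ae_j^\circ))_{j\le K}$, and let $G=\sum_{k=1}^nx_kx_k^\top$. Then
$\E\log\det(I+G/n)\le CK$.
\end{lem}
\begin{proof}
Split $x_k$ according to $e_j^\circ=\Pi_-e_j+\Pi_0e_j$, and let $G_-,G_0$ be the
two Gram matrices. Then $G\le2G_-+2G_0$, and $G_0$ has rank at most $p$. By
\eqref{eq:stable}, $\E\operatorname{tr}G_-\le CKn$ and
$\E\operatorname{tr}G_0\le CKn^{2p+2}$. This holds for both choices of $x_k$,
since $Y_{k-1}(Ag)=\E[Y_k(g)|\cf_{k-1}]$. The map $G\mapsto\log\det(I+G)$ is
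increasing and subadditive on positive semidefinite matrices. Hence
\[
\log\det(I+G/n)\le\tfrac2n\operatorname{tr}G_-
+p\log\big(1+\tfrac2n\operatorname{tr}G_0\big).
\]
Jensen's inequality and $\log n\le CK$ finish the proof.
\end{proof}

\begin{lem}\label{lem:iso}
Uniformly in $g\in V_m$, we have
$|g^\circ|_{n'}^2\ge cn\|g^\circ\|^2-o_\PP(n)\|g\|^2$.
\end{lem}
\begin{proof}
Let $v^2=\sum_{k\le n'}Y_{k-1}(Ag^\circ)^2$. Apply Lemma \ref{lem:LW} with
$\tau=n$ to each noise $\xi_k(e_i^\circ)$, and use Lemma \ref{lem:logdet} and
the Cauchy--Schwarz inequality in $i$. This gives a variable $\rho$, not
depending on $g$, such that $\E\rho^2\le CK^2$ and
\begin{align*}
2\Big|\sum_{k\le n'}Y_{k-1}(Ag^\circ)\xi_k(g^\circ)\Big|
&\le2\rho\|g\|\big(n\|g\|^2+v^2\big)^{1/2}\\
&\le v^2+(\rho^2+2\rho\sqrt n)\|g\|^2 .
\end{align*}
Since $K^2=o(n)$, \eqref{eq:AR} yields
$|g^\circ|_{n'}^2\ge\sum_{k\le n'}\xi_k(g^\circ)^2-o_\PP(n)\|g\|^2$.

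By Lemma \ref{lem:mom}, the matrix
$\big(\sum_{k\le n'}\xi_k(e_i^\circ)\xi_k(e_j^\circ)\big)_{i,j}$ differs from
its compensator by $O_\PP(K\sqrt n)=o_\PP(n)$ in Hilbert--Schmidt norm. Each
conditional variance of $\xi_k(g^\circ)$ is at least
$\kappa\|g^\circ-\int g^\circ\|^2$. This is at least $\kappa^3\|g^\circ\|^2$,
because $\mu(g^\circ)=0$.
\end{proof}

\begin{lem}\label{lem:expl}
There are $\vartheta<1$ and $B=O_\PP(1)$ such that, with probability tending to
one, for all $g\in H_+$ and $k\le n$,
\[
|Y_k(g)|\le B\vartheta^{n-k}|g|_n,\qquad\|g\|\le B\vartheta^n|g|_n .
\]
\end{lem}
\begin{proof}
In case (U) this follows from $Y_k(1)=2^{k/2}$. In case (R), choose
$\vartheta<1$ with $\|A^{-k}\|_\op\le C\vartheta^k$ on $H_+$. The linear forms
$W_k(g)=Y_k(A^{-k}g)$ on $H_+$ make up an $L^2$-bounded martingale. Let $W$ be
its almost sure limit.

By the Cayley--Hamilton theorem, the subspace
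$\{g\in H_+:W(A^{-i}g)=0,\ 0\le i<p\}$ is invariant under $A^{-1}$. If it is not
trivial, $W$ vanishes on a complex eigenvector. There are finitely many
eigenlines, so Lemma \ref{lem:W} excludes this almost surely. Thus, for a random
$c>0$, all large $n$ and all $g\in H_+$,
\[
|g|_n^2\ge\sum_{i<p}W_{n-i}(A^{-i}A^ng)^2\ge c\|A^ng\|^2 .
\]
It remains to write $Y_k(g)=W_k(A^{k-n}A^ng)$ and $g=A^{-n}A^ng$.
\end{proof}

We combine the three lemmas. All the following inequalities hold simultaneously
for $g\in V_m$, with probability tending to one. Put
$\epsilon_n=Bn\vartheta^{n-n'}$, which is $o_\PP(n^{-l})$ for every $l$. Lemma
\ref{lem:expl} gives $|g^+|_{n'}+\sqrt n\|g^+\|\le\epsilon_n|g^+|_n$. Hence
$|g^\circ|_{n'}\le|g|_n+\epsilon_n|g^+|_n$, and by Lemma \ref{lem:iso},
\[
\sqrt n\|g\|\le C\big(|g|_n+\epsilon_n|g^+|_n\big).
\]
By \eqref{eq:stable}, we also have
$|g^+|_n\le|g|_n+|g^\circ|_n\le|g|_n+O_\PP(n^{p+2})\|g\|$. Inserting the
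previous bound and absorbing the term in $\epsilon_n$ gives
$|g^+|_n\le O_\PP(n^{p+2})|g|_n$. Therefore
\begin{equation}\label{eq:key}
\sqrt n\|g\|+|g^\circ|_{n'}\le C|g|_n,\qquad|g^+|_{n'}\le n^{-1}|g|_n .
\end{equation}

Next, split $\sum_{k\le n}Y_k(g)\xi_{k+1}(e_j)$ into three sums: the terms of
$g^\circ$ with $k\le n'$, the terms of $g^+$ with $k\le n'$, and all terms with
$k>n'$. Use Lemmas \ref{lem:LW} and \ref{lem:logdet} for the first sum, and the
Cauchy--Schwarz inequality for the others. With \eqref{eq:key}, we obtain
\begin{equation}\label{eq:noise}
\Big|\sum_{k\le n}Y_k(g)\xi_{k+1}(e_j)\Big|\le\rho_j|g|_n,\qquad
\E\rho_j^2\le C(K+\log^2n)\le CK .
\end{equation}

We now approximate $Qe_j$ with an error in $H_-$. Let $\Pi=\Pi_0+\Pi_+$. By
\eqref{eq:jackson} and the bound on $A^{-1}$, the restriction of $\Pi E_m$ to
$H_0\oplus H_+$ is within $Cm^{-s}$ of the identity. For large $n$, let
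$\phi_j\in H_0\oplus H_+$ solve $\Pi E_m\phi_j=\Pi(I-E_m)Qe_j$. Put
$g_j=E_m(Qe_j+\phi_j)$ and $\delta_j=Qe_j-g_j$. Then $\delta_j\in H_-$ and
\[
\sum_j\|\delta_j\|^2\le C\|(I-E_m)Q\|^2\le Cm^{-2s}.
\]
By \eqref{eq:stable}, $\sum_j\E|\delta_j|_n^2\le Cnm^{-2s}$.

Finally,
$Y_{k+1}(e_j)=\sqrt2\,Y_k(g_j)+\sqrt2\,Y_k(\delta_j)+\xi_{k+1}(e_j)$. The normal
equations and \eqref{eq:noise} give
$|\widehat g_j-g_j|_n\le|\delta_j|_n+\rho_j$. By \eqref{eq:key} and
\eqref{eq:jackson},
\[
\|\widehat Q_n-Q\|^2=\sum_j\|\widehat g_j-Qe_j\|^2+\|Q(I-E_m)\|^2
=O_\PP\big(m^{-2s}+K^2/n\big).
\]
This is $O_\PP(r_n^2)$. \qed

\section{Proof of Theorem \ref{thm:main}(ii)}\label{sec:lower}

The information in one generation stays bounded as its size grows. Bounds of
this type for permutation mixtures appear in \cite{BH,HNW}. We prove the version
that we need.

\begin{lem}\label{lem:KL}
Draw $M$ independent points with densities $1+\gamma_i$, where
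$\|\gamma_i\|_\infty\le\beta\le1/2$, and list them in uniformly random order.
The Kullback--Leibler divergence of this list from $M$ independent uniform
points is at most $M\|\bar\gamma\|^2+2\beta^2$, where
$\bar\gamma=M^{-1}\sum_i\gamma_i$.
\end{lem}
\begin{proof}
Let $\sigma$ be a uniform permutation and let $B_1,\dots,B_M$ be independent
fair bits. We may generate the $j$th point with density
$1+2B_j\gamma_{\sigma(j)}$. Reveal the points and bits of index $i<j$, together
with $\sigma(i)$ for those $i<j$ with $B_i=1$. Then $\sigma(j)$ is uniform on
the set $J_j$ of unrevealed labels. So the $j$th point has conditional density
$1+\bar\gamma_{J_j}$, where $\bar\gamma_J$ is the average over $J$.

By the chain rule, convexity and the bound of the divergence by $\chi^2$, the
divergence is at most $\sum_j\E\|\bar\gamma_{J_j}\|^2$. Given its size, $J_j$ is
a uniform subset. Hence
$\E\|\bar\gamma_{J_j}\|^2\le\|\bar\gamma\|^2+\beta^2\E|J_j|^{-1}$. Since
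$|J_j|\ge1+\#\{i\ne j:B_i=0\}$, we have $\E|J_j|^{-1}\le2/M$.
\end{proof}

Take a smooth $\psi\ne0$ supported in $(0,1)^d$, with $\int\psi=0$ and
$|\psi|\le1$. For a family of signs $\omega$, let
\[
\gamma_\omega(x,y)=\beta\sum_{i,j\in\{0,\dots,m-1\}^d}
\omega_{ij}\,\psi(mx-i)\psi(my-j),\qquad\beta=\epsilon m^{-s},
\]
and $Q_\omega=1+\gamma_\omega$, with conditionally independent sisters. The
operator $Q_\omega$ preserves functions of integral zero and has norm at most
$\beta$ on them. For small $\epsilon$ and large $n$, the kernel therefore lies
in $\cc_\alpha\cap\ci$.

Compare it with the kernel $\cp\equiv1$. By Lemmas \ref{lem:KL} and
\ref{lem:mom}, the transition from $Z_k$ to $Z_{k+1}$ contributes at most
\[
2\int\E\,Y_k(\gamma_\omega(\cdot,y))^2\,dy+2\beta^2\le C\beta^2
\]
to the divergence. The total is at most $Cn\beta^2\le C\epsilon^2m^{2d}$. The
Varshamov--Gilbert lemma provides $\exp(cm^{2d})$ families $\omega$ whose
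densities $Q_\omega$ are pairwise $c\beta$ apart in $L^2$. For small $\epsilon$,
Fano's inequality gives the result; see \cite[Chapter 2]{Tsy}. \qed

\section{Proof of Theorem \ref{thm:indep}}\label{sec:indep}

Filtering by a characteristic polynomial is a known way to stabilize a linear
system; see for example \cite{BLMY}. Here the Carleman determinant plays that
role. Two candidates are compared by applying both of their filters to the data.

Constants depend only on $(s,L,\kappa,d)$. For $Q\in\ci$, \eqref{eq:Sigma} reads
$\Sigma=M-Q^*MQ$, where $M$ is multiplication by $\mu$. By Lemma
\ref{lem:carleman}, $\chi$ and $R$ are uniformly bounded on $|z|\le2$. Hence
$|\chi_l|+\|R_l\|_\op\le C2^{-l}$. Since $R_l=\chi_lI+AR_{l-1}$, we also have
$\|R_le_j\|_\infty\le C2^{-l}$.

\begin{lem}\label{lem:truth}
At the true $Q$, the contrast \eqref{eq:contrast} has expectation at most
$Cr_n$.
\end{lem}
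\begin{proof}
Put $\xi_0=Y_0$ and $\xi_k=0$ for $k<0$. Iterating \eqref{eq:AR} shows that the
$j$th coordinate of $U_k$ is $\sum_{l\ge0}\xi_{k-l}(R_le_j)$. For $g,g'$ bounded
by one and $i,j\ge0$, the variable
\[
\frac1n\sum_{k=1}^n\xi_{k-i}(g)\xi_{k-j}(g')-\ind_{\{i=j\}}\Sigma(g,g')
\]
has $L^2(\PP)$ norm at most $C(1+i)/\sqrt n$. For $i\ne j$, this holds because
the terms are martingale differences with bounded variance. For $i=j$, subtract
the conditional expectations, which converge geometrically to $\Sigma(g,g')$ by
Lemma \ref{lem:mom}, and bound the terms with $k\le i$ directly.

Summing over the filter coefficients gives
$\E\|\widehat\Gamma_Q(i,j)-\Gamma_Q(i,j)\|\le C(1+i)K/\sqrt n$. Thus
$\E D_n(Q)\le Cr_n$. The density $\mu=\mu Q$ has bounded $C^s$ norm, so the
histogram has approximation error $O(1/n)$. By Lemma \ref{lem:mom}(c), its
stochastic error has mean at most $\theta^n$ times a polynomial in $n$. So
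$\E\|\widehat\mu-\mu\|_\infty\le C/n$.
\end{proof}

\begin{lem}\label{lem:stab}
For all $Q,Q'\in\ci$ and all values of the data,
\[
\|Q-Q'\|\le C\big(D_n(Q)+D_n(Q')+m^{-s}+\sqrt K\|\mu-\mu'\|_\infty\big).
\]
\end{lem}
\begin{proof}
Primes mark objects attached to $Q'$. For a bounded operator $T$, let $\nk T$ be
the supremum of $\|P_1TP_2\|$ over orthogonal projections $P_1,P_2$ of rank $K$.
This norm is invariant under adjoints and satisfies
\[
\|T\|_\op\le\nk T\le\min(\|T\|,\sqrt K\|T\|_\op),\quad
\nk{T_1TT_2}\le\|T_1\|_\op\nk T\|T_2\|_\op .
\]
Put $\Delta=\nk{Q-Q'}$, $\epsilon=\sqrt K\|\mu-\mu'\|_\infty$ and
$D=D_n(Q)+D_n(Q')$. By \eqref{eq:jackson}, $\|Q-Q'\|\le\Delta+Cm^{-s}$. We may
assume that $\epsilon$ is below a small constant, since otherwise the claim is
trivial. For $|z|=1$, set
\[
\Psi(z)=|\chi'|^2R^*\Sigma R-|\chi|^2R'^*\Sigma'R'
=\sum_{l\in\mathbb Z}\Psi_lz^l .
\]

\emph{Step 1: the contrast controls $\Psi$.} The two scalar filters commute, so
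\[
\sum_{l,l'}\chi'_l\chi'_{l'}\widehat\Gamma_Q(i+l,j+l')
=\sum_{l,l'}\chi_l\chi_{l'}\widehat\Gamma_{Q'}(i+l,j+l').
\]
If the hats are removed, the difference of the two sides is $E_m\Psi_{i-j}E_m$.
Hence
\begin{equation}\label{eq:psi1}
\|E_m\Psi_lE_m\|\le C2^{|l|}D .
\end{equation}

Write $R=\chi I+H$, where $H=zAR=zRA$. Then
\[
R^*\Sigma R-|\chi|^2M=\bar\chi MH+\chi H^*M+H^*MH-Q^*R^*MQR .
\]
Each term on the right is $MQ$ or $Q^*$ followed by a bounded operator. The
kernels of $MQ$ and $Q^*$ have bounded $C^s$ norm, and the left side is
self-adjoint. By \eqref{eq:jackson}, it is within $Cm^{-s}$ of its compression
to $V_m$, in Hilbert--Schmidt norm. The same holds for $Q'$, and
$\nk{M-M'}\le\epsilon$. Therefore
\begin{equation}\label{eq:psi2}
\nk{\Psi_l}\le\|E_m\Psi_lE_m\|+C(m^{-s}+\epsilon).
\end{equation}

The resolvent identity gives $\chi'R-\chi R'=zR(A-A')R'$. Also
$\nk{\Sigma-\Sigma'}\le C(\Delta+\epsilon)$. So the analytic extension of $\Psi$
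to $1/2\le|z|\le2$ has norm $\nk\cdot$ at most $C(\Delta+\epsilon)$, and
$\nk{\Psi_l}\le C2^{-|l|}(\Delta+\epsilon)$. We use this bound for $|l|>J$, and
\eqref{eq:psi1}--\eqref{eq:psi2} for $|l|\le J$. For every $J$, we get
\begin{equation}\label{eq:psi3}
\eta:=\sup_{|z|=1}\nk{\Psi(z)}\le C_J(D+m^{-s}+\epsilon)+C2^{-J}\Delta .
\end{equation}

\emph{Step 2: $\Psi$ controls $Q-Q'$.} Let $P_0$ be the orthogonal projection on
the space $L^2_0$ of functions of integral zero. Let $Q_0$ be the restriction of
$P_0Q$ to $L^2_0$. The operator $\Sigma$ vanishes on constants, and
$\Sigma\ge\kappa$ on $L_0^2$. On $L_0^2$ define the uniformly bounded operators
\[
\Omega(z)=(I-\sqrt2\,zQ_0)\,\Sigma^{-1}(I-\sqrt2\,zQ_0)^*,\qquad|z|=1 .
\]
Since $Q$ preserves constants,
$\Psi=|\chi\chi'|^2(\Omega^{-1}-\Omega'^{-1})$ on $L_0^2$ wherever
$\chi\chi'\ne0$. Thus $|\chi\chi'|^2\nk{\Omega-\Omega'}\le C\eta$.

We have $\chi(0)\chi'(0)=1$, and the derivative of the product $\chi\chi'$ is
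bounded on the unit disc. By the maximum principle, $|\chi\chi'|\ge1/2$ on an
arc of the unit circle of length at least $c$. Now $\Omega-\Omega'$ is a
trigonometric polynomial of degree one. Interpolation at three equally spaced
points of this arc bounds its coefficient of $z$:
\begin{equation}\label{eq:inv}
\nk{Q_0\Sigma^{-1}-Q_0'\Sigma'^{-1}}\le C\eta .
\end{equation}

Let $\Theta=M-\mu\otimes\mu$, so that $\kappa\le\Theta\le1/\kappa$ on $L^2_0$.
Conditional independence gives $\Sigma=\Theta-Q_0^*\Theta Q_0$. Put
$T=\Theta^{1/2}Q_0\Theta^{-1/2}$ and $T'=\Theta^{1/2}Q_0'\Theta^{-1/2}$, with
the same $\Theta$. Then
$\Theta^{-1/2}\Sigma\Theta^{-1/2}=I-T^*T\ge\kappa^2$. Likewise
$\Theta^{-1/2}\Sigma'\Theta^{-1/2}\ge\kappa^2$, and this operator is within
$C\epsilon$ of $I-T'^*T'$ for $\nk\cdot$. With $\varphi=T(I-T^*T)^{-1}$ and
$\varphi'=T'(I-T'^*T')^{-1}$, \eqref{eq:inv} becomes
$\nk{\varphi-\varphi'}\le C(\eta+\epsilon)$. The inverse relation is
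\[
T=2\varphi\,\big(I+(I+4\varphi^*\varphi)^{1/2}\big)^{-1}.
\]
By the holomorphic functional calculus and the resolvent identity, this map is
Lipschitz for $\nk\cdot$ on sets bounded in operator norm. So
$\nk{Q_0-Q_0'}\le C(\eta+\epsilon)$.

Finally, $Qg=Q_0P_0g+\mu(g)-\mu(Q_0P_0g)$, whence $\Delta\le C(\eta+\epsilon)$.
Insert \eqref{eq:psi3} and fix $J$ large enough to absorb the term in $\Delta$.
\end{proof}

Apply Lemma \ref{lem:stab} with $Q'=\check Q_n$. By the definition of
$\check Q_n$, the right side is at most $Cm^{-s}$ plus $C$ times the contrast at
the true $Q$. Lemma \ref{lem:truth} then gives the theorem. \qed

\section{Proof of Theorem \ref{thm:dich}}\label{sec:dich}

We identify the law of a configuration of $l$ points with a symmetric density on
$S^l$. For symmetric functions $F$ and $G$, let $F\odot G$ be the symmetrization
of $F\otimes G$. This product is commutative and associative, and it is
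submultiplicative in $L^1$ and in $L^2$. Given $Z_k=\sum_{i=1}^N\delta_{x_i}$,
with $N=2^k$, the law of $Z_{k+1}$ is
\[
T=F_1\odot\dots\odot F_N,\qquad F_i=\cp(x_i,\cdot,\cdot).
\]
We assume $N\ge8$. We write $T_i$, $T_{ij}$, $T_{ijl}$ for this product with the
indicated factors omitted. A bar denotes an average over $i$; in particular
$\bar T=N^{-1}\sum_iT_i$. Remainders $O(\cdot)$ between functions on $S^{2N}$
are measured in $L^1$. Let $\ind_q$ be the constant $1$ on $S^q$.

Say that a symmetric $H\in L^2(S^l)$ has \emph{order $j$} if it is orthogonal to
every function of fewer than $j$ of its variables. Equivalently, only products
with at least $j$ non-constant characters occur in its Fourier series. Orders
therefore add under $\odot$. The next lemma is a smoothing inequality of the
kind used by Roos \cite{Roos} for convolutions.

\begin{lem}\label{lem:smooth}
Let $H\in L^2(S^l)$ have order $j$, with $j\le l\le6$. Let $G$ be a
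$\odot$-product of $M\ge1$ symmetric probability densities on $S^2$, each at
least $\kappa$. Then $\|H\odot G\|_1\le C_\kappa M^{-j/2}\|H\|$.
\end{lem}
\begin{proof}
The function $H\odot\ind_q$ is the average of $H(y_I)$ over the $l$-subsets $I$
of $\{1,\dots,l+q\}$. Two terms are orthogonal unless their subsets share $j$
elements, which happens for a fraction at most $C(1+q)^{-j}$ of the pairs. So
$\|H\odot\ind_q\|_1\le C(1+q)^{-j/2}\|H\|$.

Write each factor of $G$ as $\kappa\ind_2+(1-\kappa)F'$, with $F'$ a probability
density, and expand. This bounds $\|H\odot G\|_1$ by
$C\|H\|\,\E(1+2B)^{-j/2}$, where $B$ is binomial with parameters $(M,\kappa)$.
The expectation is at most $C_\kappa M^{-j/2}$.
\end{proof}

\begin{lem}\label{lem:expand}
Let $D_1,\dots,D_N$ be uniformly bounded symmetric functions on $S^2$ of
integral zero. Then
\begin{align}
\sum_iD_i\odot T_i&=N\bar D\odot\bar T-\sum_iD_i\odot(F_i-\bar F)\odot T_{12}
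+O(N^{-1/2}),\label{eq:E1}\\
\sum_{i\ne j}D_i\odot D_j\odot T_{ij}
&=N^2\bar D\odot\bar D\odot T_{12}+O(N^{1/2}).\label{eq:E2}
\end{align}
\end{lem}
\begin{proof}
We have $T_i-T_j=(F_j-F_i)\odot T_{ij}$, hence
$T_i=\bar T+N^{-1}\sum_{j\ne i}(F_j-F_i)\odot T_{ij}$. Changing one index at a
time, $T_{ij}-T_{12}$ is a sum of at most two terms of the form
$(F_l-F_{l'})\odot T_{ll'l''}$. In both identities $T_{ij}$ is multiplied by a
bounded function of order two. By Lemma \ref{lem:smooth} at order three,
replacing $T_{ij}$ by $T_{12}$ costs $O(N^{-3/2})$ per term. This proves
\eqref{eq:E1}. For \eqref{eq:E2}, we also add the $N$ diagonal terms, each of
which is $O(N^{-1})$.
\end{proof}

\emph{Equivalence.} Suppose that $(Q,\pi)=(Q',\pi')$. Then $D_i=F_i'-F_i$ has
order two. Along the segment $F_i+tD_i$, $0\le t\le1$, the derivative of $T$ is
$\sum_iD_i\odot T_i$. By \eqref{eq:E1} and Lemma \ref{lem:smooth},
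\[
\|T'-T\|_1\le C\big(\|\bar D\|+N^{-1/2}\big).
\]
Since $\pi=\pi'$, Lemma \ref{lem:mom}(c) and Fubini's theorem give
$\E\|\bar D\|\le C\theta^k$.

Let $\PP^{(l)}$ be the law which uses $\cp$ for $l$ steps and $\cp'$ afterwards.
The densities are bounded above and below, so $\PP^{(l)}\ll\PP_{\cp'}$. A
step-by-step coupling shows that the total variation distance between $\PP_\cp$
and $\PP^{(l)}$ is at most $C\sum_{k\ge l}\theta^k$. Letting $l\to\infty$ gives
$\PP_\cp\ll\PP_{\cp'}$. The converse follows by symmetry.

\emph{Singularity.} Suppose that $Q\ne Q'$, and choose a continuous $g$ with
$\phi=(A-A')g\ne0$. Under both laws, $\sum_kY_k(\phi)^2=\infty$ almost surely.
This is clear if $\phi$ is constant. Otherwise, Lemma \ref{lem:mom}(a) and the
Paley--Zygmund inequality give $\PP(|Y_{k+1}(\phi)|\ge c\,|\,\cf_k)\ge c$, and
the conditional Borel--Cantelli lemma applies. By the strong law for
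martingales, the statistic
\[
\sum_{k\le n}Y_k(\phi)\big(Y_{k+1}(g)-Y_k(A'g)\big)\Big/\sum_{k\le n}Y_k(\phi)^2
\]
tends almost surely to $1$ under $\PP_\cp$ and to $0$ under $\PP_{\cp'}$.

If $Q=Q'$ and $\pi\ne\pi'$, choose a continuous $g$ with
$\Sigma(g,g)\ne\Sigma'(g,g)$. The statistic $n^{-1}\sum_{k\le n}\xi_k(g)^2$ is
the same in the two models. By Lemma \ref{lem:mom}, its almost sure limits are
$\Sigma(g,g)$ and $\Sigma'(g,g)$ respectively. \qed

\section{Proof of Theorem \ref{thm:mirror}}\label{sec:mirror}

By compactness, the kernels $\cp_{w,t}$ satisfy Assumption \ref{hyp:P} with a
common constant. All bounds below are uniform in $w$ and $t$. Put
$\lambda=\sqrt2\,a$, $\gamma=(\lambda^2-1)/2$ and $\PP_w=\PP_{\cp_w}$.

Fix $w$ and $Z_k=\sum_{i=1}^N\delta_{x_i}$. Let $T^t$ be the density of
$Z_{k+1}$ under $\cp_{w,t}$. Write $u=Y_k(f)$, and regard $u'=Y_{k+1}(f)$ as a
function on $S^{2N}$.

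\begin{lem}\label{lem:step}
There is $\eta_k=\eta_k(Z_k)\ge0$, with $\E_w\eta_k\le C\theta^k$, such that
\[
\big\|T^{t_*}-|\lambda|\,e^{\gamma(u^2-u'^2)}\,T^0\big\|_1
\le C(1+|u|)\,e^{\gamma u^2}\eta_k .
\]
\end{lem}
\begin{proof}
Fix $t$ and use the notation of Section \ref{sec:dich} for $\cp_{w,t}$. For a
function $g$ on $S$, let $\tilde g(y,y')=g(y)+g(y')$, that is
$\tilde g=2g\odot\ind_1$. A symmetric function on $S^2$ with integral zero and
marginal $g$ differs from $\tilde g$ by a function of order two. Set
\[
\phi_i=\tilde f-2a(1-t)f(x_i),\qquad G_i=\phi_iF_i,\qquad v_i=\int\phi_i^2F_i .
\]
By \eqref{eq:Qt}, $Q_{w,t}f=a(1-t)f$, so $G_i$ has integral zero.

Each of $G_i$, $v_i$ and $f(x_i)F_i$ is a bounded function of $x_i$. Let
$\delta$ be $N^{-1/2}$ plus the sum of the $L^2$ distances between their
averages over $i$ and their $\mu$-integrals. The density $\mu$ is invariant for
$Q_w$, so Lemma \ref{lem:mom}(c) gives $\E_w\delta\le C\theta^k$. By
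\eqref{eq:Qt}:
\begin{itemize}
\item the $\mu$-integral of $G_i$ has marginal $\Sigma_{w,t}f=(1-t)h$;
\item the $\mu$-integral of $v_i$ is $2\Sigma_{w,t}(f,f)=2(1-t)$;
\item the $\mu$-integral of $f(x_i)F_i$ has integral zero and marginal
$b_t=b-ta\mu(f^2)h$.
\end{itemize}

The function $\zeta=u'-\lambda(1-t)u$ equals
$(2N)^{-1/2}\sum_i\phi_i(y_i,y_i')$. It is symmetric in the $2N$ points, so
multiplication by $\zeta$ commutes with symmetrization. Thus
\begin{align*}
\zeta T&=(2N)^{-1/2}\sum_iG_i\odot T_i,\\
\zeta^2T&=\frac{\bar v}2\,T+\frac1{2N}\sum_i\big((\phi_i^2-v_i)F_i\big)\odot T_i
+\frac1{2N}\sum_{i\ne j}G_i\odot G_j\odot T_{ij}.
\end{align*}
The functions $(\phi_i^2-v_i)F_i$ have order one. The difference
$\bar G-(1-t)\tilde h$ is the sum of a bounded function of order two and a
function of order one with norm at most $\delta$. Lemmas \ref{lem:smooth} and
\ref{lem:expand} give
\begin{align}
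\zeta T&=(1-t)\sqrt{N/2}\;\tilde h\odot\bar T+O(\delta),\label{eq:z1}\\
\big(\zeta^2-(1-t)\big)T
&=(1-t)^2\,\frac N2\,\tilde h\odot\tilde h\odot T_{12}+O(\delta).\label{eq:z2}
\end{align}

Next we differentiate in $t$. From \eqref{eq:Pt},
\[
\partial_tF_i=-af(x_i)\tilde h+\partial_td_t,\qquad
\partial_td_t=-h\odot h-4a\,h\odot b_t .
\]
Apply \eqref{eq:E1} with $D_i=\partial_tF_i$. The function
$N^{-1}\sum_if(x_i)(F_i-\bar F)$ equals $\tilde b_t$, up to a bounded function
of order two and a function of order one with norm $O(\delta)$. Hence
\[
\partial_tT=-au\sqrt N\,\tilde h\odot\bar T+N\,\partial_td_t\odot\bar T
+aN\,\tilde h\odot\tilde b_t\odot T_{12}+O(\delta).
\]
The function $\partial_td_t$ has order two, and
$T_j-\ind_2\odot T_{12}=(T_j-T_1)+(F_2-\ind_2)\odot T_{12}$. So in the middle
term we can replace $\bar T$ by $\ind_2\odot T_{12}$, at a cost $O(N^{-1/2})$.
Since
$\partial_td_t\odot\ind_2=-\frac14\tilde h\odot\tilde h-a\,\tilde h\odot\tilde b_t$,
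the terms in $b_t$ cancel and
\[
\partial_tT=-au\sqrt N\,\tilde h\odot\bar T
-\frac N4\,\tilde h\odot\tilde h\odot T_{12}+O(\delta).
\]
Comparing with \eqref{eq:z1} and \eqref{eq:z2}, we find
$\partial_tT^t=\Lambda_tT^t+O\big((1+|u|)\delta\big)$, where
\[
\Lambda_t=-\frac{\lambda u\zeta}{1-t}-\frac{\zeta^2-(1-t)}{2(1-t)^2}
=\frac1{2(1-t)}+\frac{\lambda^2u^2}2-\frac{u'^2}{2(1-t)^2}.
\]

As $1-t_*=\lambda^{-2}$, we have
$\int_0^{t_*}\Lambda_t\,dt=\log|\lambda|+\gamma(u^2-u'^2)$. Moreover
$\int_t^{t_*}\Lambda\le\log|\lambda|+\gamma u^2$ for every $t$. The lemma
follows, with $\eta_k=\int_0^{t_*}\delta\,dt$, from the identity
\[
T^{t_*}-e^{\int_0^{t_*}\Lambda}\,T^0
=\int_0^{t_*}e^{\int_t^{t_*}\Lambda}\,\big(\partial_tT^t-\Lambda_tT^t\big)\,dt .
\qedhere
\]
\end{proof}

Under $\PP_w$, the sequence $u_k=Y_k(f_w)$ satisfies
$u_{k+1}=u_k/\lambda+\xi_{k+1}(f_w)$. Its eighth moments are therefore bounded,
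and $\PP_w(|u_k|>k^{1/4})\le Ck^{-2}$. Consider the sub-Markov transition
densities
\[
\ind_{\{|u_k|\le k^{1/4}\}}\,
\min\Big(T^{t_*},\ |\lambda|\,e^{\gamma(u_k^2-u_{k+1}^2)}\,T^0\Big).
\]
For $3\le l<n$, build a measure on $\cf_n$ by following $\PP_w$ up to time $l$
and these densities afterwards. It is dominated by $\PP_w$. By Lemma
\ref{lem:step}, its missing mass is at most
\[
\epsilon_l=C\sum_{k\ge l}\big(k^{-2}+k^{1/4}e^{\gamma\sqrt k}\theta^k\big),
\]
which tends to $0$ as $l\to\infty$. The exponential factors telescope, and
$d\PP_w/d\PP_\cp$ is bounded on $\cf_l$. Hence, for $B\in\cf_n$,
\begin{equation}\label{eq:dom}
\PP_w(B)\le\epsilon_l
+C_l\,|\lambda|^n\,\E_\cp\big[\ind_B\,e^{-\gamma(w\cdot V_n)^2}\big],
\qquad V_n=(Y_n(f_1),Y_n(f_2)),
\end{equation}
where $C_l$ does not depend on $n$, $B$ or $w$.

Let $\overline\PP=\int\PP_w\,dw$ and $V=\liminf_n|\lambda|^{-n}|V_n|$. If
$w'\perp w$, then $\int hf_{w'}=\Sigma(f_{w'},f_w)=0$, so $Q_wf_{w'}=af_{w'}$.
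Lemma \ref{lem:W} gives $\PP_w(V>0)=1$ for every $w$. Thus
$\overline\PP(V>0)=1$.

Let $B$ depend on finitely many censuses, and let $\rho>0$. Apply \eqref{eq:dom}
to $B\cap\{|V_n|\ge\rho|\lambda|^n\}$ and integrate in $w$, using
$\int e^{-\gamma(w\cdot v)^2}dw\le C/|v|$. Letting $n\to\infty$ gives
\[
\overline\PP(B)\le\overline\PP(V\le\rho)+\epsilon_l+CC_l\,\rho^{-1}\PP_\cp(B).
\]
This extends to all events by approximation under $\overline\PP+\PP_\cp$. If
$\PP_\cp(B)=0$, let $l\to\infty$ and $\rho\to0$ to get $\overline\PP(B)=0$.

Finally, suppose that $\widetilde Q_n\to Q$ in $\PP_\cp$-probability. A
subsequence converges to $Q$ almost surely under $\PP_\cp$, hence under
$\overline\PP$, hence under $\PP_w$ for almost every $w$. Since $Q_w\ne Q$, the
estimator is inconsistent at these $\cp_w$. \qed

\section{Appendix}\label{sec:app}

\begin{lem}\label{lem:mom}
There are $C$ and $\theta\in(2^{-1/2},1)$, depending only on $\kappa$, such that
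the following holds for bounded $g,g'$ and $k\ge1$.
\begin{itemize}
\item[(a)] Given $\cf_{k-1}$, the variables $\xi_k(g)$ and $\xi_k(g')$ are
centered, with covariance $2^{1-k}\int\Sigma_x(g,g')Z_{k-1}(dx)$. Moreover
\[
\kappa\big\|g-\textstyle\int g\big\|^2\le\Sigma_x(g,g)\le2\kappa^{-1}\|g\|^2,
\qquad\E[\xi_k(g)^8|\cf_{k-1}]\le C\|g\|_\infty^8 .
\]
\item[(b)] $\E Y_k(g)^2\le C\sum_{0\le j<k}\|A^jg\|^2$.
\item[(c)] $\E\big(2^{-k}Z_k(g)-\mu(g)\big)^2\le C\theta^{2k}\|g\|_\infty^2$.
\end{itemize}
\end{lem}
\begin{proof}
Conditionally, $\xi_k(g)$ is a normalized sum of independent, centered and
bounded variables. Part (a) follows from $\kappa\le\cp\le1/\kappa$ and
Hoeffding's inequality. For (b), write
$Y_k(g)=Y_0(A^kg)+\sum_{j<k}\xi_{k-j}(A^jg)$, and use orthogonality and
\eqref{eq:doeblin}. For (c), apply (b) to $g-\mu(g)$. By \eqref{eq:doeblin},
this gives the bound $C2^{-k}\sum_{j<k}2^j(1-\kappa)^{2j}\|g\|_\infty^2$.
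\end{proof}

\begin{lem}\label{lem:W}
Let $f\ne0$ be a complex function with $Af=\lambda f$ and $|\lambda|>1$. Then
$\lambda^{-k}Y_k(f)$ converges almost surely to a limit $W\ne0$.
\end{lem}
\begin{proof}
This is clear if $f$ is constant. Otherwise $W_k=\lambda^{-k}Y_k(f)$ is an
$L^2$-bounded martingale, and $W-W_k=\sum_{j>k}\lambda^{-j}\xi_j(f)$. Given
$\cf_k$, this difference has second absolute moment at least $c|\lambda|^{-2k}$
and fourth absolute moment at most $C|\lambda|^{-4k}$. Hence
$\E[|W|^4|\cf_k]\le C\,\E[|W|^2|\cf_k]^2$. The Cauchy--Schwarz inequality gives
$\PP(W\ne0|\cf_k)\ge1/C$, and L\'evy's zero-one law concludes.
\end{proof}

The argument for the next lemma is due to Lai and Wei \cite{LW}.

\begin{lem}\label{lem:LW}
Let $(\varepsilon_k)$ be martingale differences with conditional variances at
most $\sigma^2$. Let $(x_k)$ be predictable and bounded in $\R^K$, and let
$\tau>0$. Then
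\[
\E\sup_{v\ne0}\frac{\big(\sum_{k\le n}\varepsilon_k\,v\cdot x_k\big)^2}
{\tau|v|^2+\sum_{k\le n}(v\cdot x_k)^2}
\le\sigma^2\,\E\log\det\Big(I+\frac1\tau\sum_{k\le n}x_kx_k^\top\Big).
\]
\end{lem}
\begin{proof}
Put $G_k=\tau I+\sum_{j\le k}x_jx_j^\top$ and
$M_k=\sum_{j\le k}\varepsilon_jx_j$. The supremum equals
$M_n^\top G_n^{-1}M_n$. Since $G_k$ is predictable and $G_k\ge G_{k-1}$, the
conditional expectation of $M_k^\top G_k^{-1}M_k$ is at most
$M_{k-1}^\top G_{k-1}^{-1}M_{k-1}+\sigma^2x_k^\top G_k^{-1}x_k$. Now sum the
inequalities
\[
x_k^\top G_k^{-1}x_k=1-\frac{\det G_{k-1}}{\det G_k}
\le\log\frac{\det G_k}{\det G_{k-1}}.\qedhere
\]
\end{proof}

The last lemma is Carleman's inequality; see \cite[Section XI.6]{DS}.

\begin{lem}\label{lem:carleman}
Let $A$ be a Hilbert--Schmidt operator with eigenvalues $(\lambda_i)$. Then
$\chi(z)=\prod_i(1-z\lambda_i)e^{z\lambda_i}$ is entire, and
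$\chi(z)(I-zA)^{-1}$ extends to an entire function. Both depend continuously on
$A$ in Hilbert--Schmidt norm, and
\[
|\chi(z)|\le e^{|z|^2\|A\|^2/2},\qquad
\|\chi(z)(I-zA)^{-1}\|_\op\le e^{(1+|z|^2\|A\|^2)/2}.
\]
\end{lem}

\end{document}
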